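# FINITE CONVERGENCE OF THE PROXIMAL POINT ALGORITHM AND THE EXISTENCE OF A POTENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $T$ is the subdifferential of a polyhedral convex function, the exact proximal point algorithm solves $w\in T(z)$ in finitely many steps for every $w$ in the range of $T$. We ask whether a maximal monotone operator that is not a subdifferential can behave in this way. In $R^n$ it cannot. Given such an operator and any starting point, there are parameters $c_0\le c_1=c_2=\cdots$ for which convergence is at best linear on a set of right sides of positive measure. The operators on $R^n$ giving termination, or superlinear convergence, from all starting points for almost all right sides are characterized, for parameters bounded away from $0$ and $\infty$. For operators with bounded domain and Gaussian right sides, a sharp dimension-free lower bound is obtained for the probability that superlinear convergence fails from some starting point. In Hilbert space, termination for all right sides with a constant parameter forces $T$ to be a subdifferential, provided the number of steps is bounded on segments of starting points. For minimax problems, the conclusion means that the two variables are uncoupled.

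**1. Introduction.** Let $T$ be a maximal monotone operator on a real Hilbert space $H$, with effective domain $D(T)$ and range $R(T)$. For $c>0$ the resolvent $P_c=(I+cT)^{-1}$ is defined on all of $H$, and both $P_c$ and $I-P_c$ are monotone and nonexpansive. We call $T$ a *subdifferential* if $T=\partial f$ for some lower semicontinuous proper convex function $f$.

Given a *right side* $w\in R(T)$, the proximal point algorithm for the relation $w\in T(z)$ is
$$z^{k+1}=P_{c_k}(z^k+c_kw),\qquad c_k>0. \tag{1.1}$$
Only this exact form is considered here. Put $d_k=\operatorname{dist}(z^k,T^{-1}(w))$. The algorithm *terminates* if some $d_k$ is zero. Convergence is *superlinear* if $d_k^{1/k}\to0$, which includes termination as well as the case $d_{k+1}/d_k\to0$. It is *at best linear* if
$$d_k>0\ \text{ for all }k,\qquad \liminf_{k\to\infty}d_{k+1}/d_k>0. \tag{1.2}$$

Rockafellar [14] proved weak convergence to a solution whenever $\{c_k\}$ is bounded away from zero, and he found two cases where the algorithm then terminates. The first is $w\in\operatorname{int}T(\bar z)$ for some $\bar z$ [14, Thm. 3]. This allows any operator but restricts the right side. The second is $T=\partial f$ with $f$ polyhedral on $R^n$ [14, Prop. 8]. This covers all right sides at once, since $f-\langle\cdot,w\rangle$ is again polyhedral, but it is confined to minimization. It is among the results for which the closing paragraph of [14] sees no evident minimax counterpart.

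Later work has supplied more general sufficient conditions for termination or superlinear convergence; see Luque [7], Ferris [6], and Burke and Ferris [4]. Eckstein [5] singled out the *staircase* operators, those for which every $w\in R(T)$ admits $\delta>0$ with
$$T^{-1}(w')\subset T^{-1}(w)\quad\text{whenever}\quad\|w'-w\|<\delta. \tag{1.3}$$
They give termination for all right sides, and their definition makes no reference to a function being minimized. It is natural to ask whether this extra generality is real. Can the algorithm always terminate for an operator that is not a subdifferential?

In $R^n$ we show that it cannot, and that a single starting point reveals this. Here and below, measure on $R(T)$ is Lebesgue measure on its affine hull. Fix any $z^0$, and suppose that for each parameter sequence $c_0,c,c,\dots$ with $c_0\le c$, convergence from $z^0$ is superlinear for almost every right side. Then $T$ is a subdifferential (Theorem 1). No assumption beyond maximal monotonicity is made on $T$. The boundedness of the parameters matters: if $c_k\uparrow\infty$, convergence is superlinear for almost every right side whatever $T$ may be, by [14, Thm. 2 and Prop. 4] and Mignot's differentiability theorem [8].

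If all starting points are admitted, one parameter sequence is enough, and the operators in question can be described exactly (Theorem 2). Among surjective semialgebraic operators they are just the polyhedral subdifferentials of [14, Prop. 8]. For bounded $D(T)$, Theorem 3 estimates how often superlinear convergence must fail. Theorem 4 treats Hilbert spaces under a uniformity assumption on the number of steps. It shows in particular that every maximal monotone staircase operator is a subdifferential. The consequences for minimax problems are drawn in §6.

The closest earlier results known to us do not concern algorithms. Saks and Yu [17] proved, in the setting of mechanism design, that a monotone mapping with finitely many values on a convex set is cyclically monotone. Archer and Kleinberg [3] related this to the vanishing of line integrals. Alberti and Ambrosio [2] studied monotone mappings as functions of bounded variation and estimated their Jacobians. Their work, together with Alberti's rank-one theorem [1], implies that the curl of a monotone mapping has no singular part. We claim no novelty for that fact, although Proposition 3 proves it directly in the quantitative form we need. The step particular to Theorem 1 is a homotopy along segments supplied by the resolvents, which shows that $T^{-1}$ has the same curl as the first iterate, regarded as a function of the right side.

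**2. Behavior near a solution.** In §§2–4 we take $H=R^n$. We may assume that the affine hull of $R(T)$ is $R^n$. Indeed, after subtracting a constant from $T$, this hull is a subspace $Y$. Maximality gives $T(z+y)=T(z)$ for $y\perp Y$, and the restriction of $T$ to $Y$ is maximal monotone. The iteration (1.1) fixes the component in $Y^\perp$ and acts on the other component as the iteration for that restriction. For general $T$, neighborhoods and derivatives in the variable $w$ are accordingly understood relative to the affine hull of $R(T)$.

Write $S=T^{-1}$ and $U=\operatorname{int}R(T)$. Then $U$ is nonempty and convex, $R(T)\subset\operatorname{cl}U$, and $S$ is bounded on compact subsets of $U$ [16, 12.38 and 12.41]. By Mignot's theorem ([8], [16, 12.65]) there is a set $U_0\subset U$ of full measure such that, for $w\in U_0$, the set $S(w)$ is a single point and there is a matrix $A(w)$ with
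$$z=S(w)+A(w)h+o(\|h\|)\quad\text{for}\quad z\in S(w+h). \tag{2.1}$$
The matrix $A=A(w)$ is monotone. Thus $Ah=0$ gives $\langle(A+A^*)h,h\rangle=0$, hence $(A+A^*)h=0$. Consequently
$$\ker A=\ker A^*=(\operatorname{ran}A)^\perp. \tag{2.2}$$

PROPOSITION 1. *Let $w\in U_0$, $\bar z=S(w)$ and $A=A(w)$. In* (a) *and* (b), *suppose $0<c'\le c_k\le c''<\infty$ for all $k$.*

(a) *If $A=0$, convergence is superlinear from every starting point.*

(b) *If $A\ne0$, convergence is at best linear from all points of a nonempty open set.*

(c) *If $A(z^0-\bar z)\ne0$, convergence from $z^0$ with $c_k\equiv c$ is at best linear for all sufficiently large $c$.*

*Proof.* Translate so that $w=0$ and $\bar z=0$. In all three cases $z^k\to0$ by [14, Thm. 1]. By (2.1) there is a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that $\|p-Av\|\le\omega(\|v\|)\|v\|$ whenever $v$ is small and $p\in S(v)$.

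Let $M_c=A(A+cI)^{-1}$. If $p=P_c(z)$ and $v=(z-p)/c$, then $p\in S(v)$, $\|v\|\le\|z\|/c$, and
$$p-M_cz=c(A+cI)^{-1}(p-Av).$$
Since $c(A+cI)^{-1}$ is nonexpansive, for small $\|z\|/c$ we obtain
$$\|P_c(z)-M_cz\|\le\omega(\|z\|/c)\,\|z\|/c. \tag{2.3}$$
This proves (a).

Suppose $A\neq0$. Let $\Pi$ be the orthogonal projection on $V=\operatorname{ran}A$. By (2.2), $A$ is invertible on $V$, say with $\|Ah\|\ge\alpha\|h\|$ there, $\alpha>0$. The matrix $M_c$ vanishes on $V^\perp$ and equals $(I+cA^{-1})^{-1}$ on $V$. Hence, with $\beta=\alpha c'/(\alpha+c')$,
$$M_cz\in V,\qquad\|M_cz\|\ge\frac{\alpha}{\alpha+c}\|\Pi z\|\ge\frac\beta c\|\Pi z\|\quad\text{for }c\ge c'.$$
Choose a small $\delta>0$ with $\omega(\delta/c')\le\beta/4$, and set
$$\Omega=\{z\mid\ \|z\|<\delta,\ \|z-\Pi z\|<\|\Pi z\|\}.$$
For $z\in\Omega$ we have $\|z\|<2\|\Pi z\|$, so for $c\ge c'$ the right side of (2.3) is less than $\beta\|\Pi z\|/2c$. The point $p=P_c(z)$ therefore satisfies
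$$\|\Pi p\|>\frac{\beta}{2c}\|\Pi z\|>\|p-\Pi p\|.$$
Also $\|p\|\le\|z\|$. Thus $p\in\Omega$ and $\|p\|\ge(\beta/4c)\|z\|$, which proves (b).

For (c), take $c'=1$ and note that $\Omega$ does not depend on $c''$. By (2.3), $cP_c(z^0)$ tends to the nonzero vector $Az^0\in V$ as $c\to\infty$. Hence $z^1\in\Omega$ for all large $c$, and the preceding estimate applies from then on. ∎

The next result is a converse to [14, Thm. 3] in finite dimensions.

PROPOSITION 2. *Suppose $S(w)=\{\bar z\}$ and $w\notin\operatorname{int}T(\bar z)$. Then there is a starting point from which no choice of positive parameters gives termination.*

*Proof.* Again let $w=0$ and $\bar z=0$. The convex cone $C=\bigcup_{t>0}tT(0)$ is not all of $R^n$, and $P_c(z)=0$ implies $z\in C$. The continuous function
$$s(d)=\max\{\langle d,v\rangle\mid v\in T(0),\ \|v\|\le1\}$$
is positive at each unit vector $d\in\operatorname{cl}C$, since otherwise $d$ would also belong to the polar of $C$. By compactness there is $\eta>0$ with $s(d)\ge\eta\|d\|$ on $C$. Monotonicity gives $\langle z,v\rangle\ge s(z)$ for $v\in T(z)$. Therefore $C$ is disjoint from
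$$\Gamma=\{z\ne0\mid \text{some }v\in T(z)\text{ has }\|v\|<\eta\}.$$
This set is nonempty, because it contains $P_c(z)$ whenever $z\notin C$ and $c>\|z\|/\eta$.

Let $z\in\Gamma$, with $v$ as in the definition, and let $c>0$. Then $p=P_c(z)\neq0$, and $v'=(z-p)/c$ belongs to $T(p)$. Monotonicity gives $\langle v-v',v'\rangle\ge0$, so $\|v'\|\le\|v\|$ and $p\in\Gamma$. A sequence starting in $\Gamma$ thus never leaves it. ∎

**3. Existence of a potential.** Let $S_\varepsilon$ be the convolution of $S$, regarded as a function defined almost everywhere, with a standard mollifier supported in $\varepsilon B$, where $B$ is the closed unit ball. It is smooth and monotone on the open convex set $U_\varepsilon=\{w\mid w+\varepsilon B\subset U\}$. From (2.1),
$$S_\varepsilon(w)\to S(w),\qquad\nabla S_\varepsilon(w)\to A(w)\qquad(w\in U_0,\ \varepsilon\downarrow0). \tag{3.1}$$
For a locally integrable vector field $F$, we write $\operatorname{curl}F$ for the distribution $\nabla F-\nabla F^*$. Given orthonormal vectors $e,e'$, let $\Pi_E$ be the orthogonal projection on their span $E$, and put
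$$\kappa_\varepsilon=\tfrac12\big(\langle\nabla S_\varepsilon e',e\rangle-\langle\nabla S_\varepsilon e,e'\rangle\big). \tag{3.2}$$

PROPOSITION 3. (a) *Let $\Sigma\subset U_\varepsilon$ be a bounded, relatively open subset of a plane parallel to $E$. If $S(\Sigma+\varepsilon B)$ lies in a compact convex set $C$, then*
$$\int_\Sigma\kappa_\varepsilon^2\le\operatorname{area}(\Pi_EC).$$

(b) *As $\varepsilon\downarrow0$, $\operatorname{curl}S_\varepsilon\to A-A^*$ in $L^1_{\rm loc}(U)$. In particular, $\operatorname{curl}S=A-A^*$.*

(c) *If $A(w)$ is symmetric for almost every $w\in U$, then $T$ is a subdifferential.*

*Proof.* (a) For $\delta>0$ the mapping $w\mapsto\Pi_E(S_\varepsilon(w)+\delta w)$ is one-to-one on $\Sigma$, by monotonicity. In the basis $e,e'$ its Jacobian matrix has the form
$$\begin{pmatrix}a&b+\kappa_\varepsilon\\ b-\kappa_\varepsilon&d\end{pmatrix},\qquad ad\ge b^2,$$
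so its determinant is at least $\kappa_\varepsilon^2$. Its image lies in $\Pi_EC+\delta\,\Pi_E\Sigma$. Change variables and let $\delta\downarrow0$.

(b) By (a), Fubini's theorem and the local boundedness of $S$, the entries of $\operatorname{curl}S_\varepsilon$ are bounded in $L^2$ on each compact subset of $U$ as $\varepsilon\downarrow0$. They converge almost everywhere by (3.1), and hence in $L^1$ on that subset.

(c) By (b), $\operatorname{curl}S=0$, so $\operatorname{curl}S_\varepsilon=0$ on $U_\varepsilon$. Thus $S_\varepsilon$ is the gradient of a convex function. By (3.1), the restriction of $S$ to $U_0$ is cyclically monotone. There is then a closed proper convex function $h$ with $S(w)\in\partial h(w)$ on $U_0$ [11, Thm. 24.8]. Adding the indicator of $\operatorname{cl}U$, we may assume $\operatorname{int}\operatorname{dom}h=U$.

We claim that
$$\langle z'-z,w'-w\rangle\ge0\quad\text{if}\quad z\in S(w),\ w'\in U,\ z'\in\partial h(w'). \tag{3.3}$$
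The midpoint of $w$ and $w'$ lies in $U$. Choose $m_j\in U_0$ converging to it, with $S(m_j)$ converging to some $s$. The monotonicity of $S$ gives $\langle s-z,w'-w\rangle\ge0$, and that of $\partial h$ gives $\langle z'-s,w'-w\rangle\ge0$. Their sum is (3.3).

Now let $z\in S(w)$ and $w'\in U$. For $0<t<1$ the point $w_t=w+t(w'-w)$ lies in $U$. Applying (3.3) to a subgradient of $h$ at $w_t$, we get
$$h(w')\ge h(w_t)+(1-t)\langle z,w'-w\rangle.$$
Lower semicontinuity yields $h(w')\ge h(w)+\langle z,w'-w\rangle$. This extends from $U$ to all $w'$ by taking limits along segments [11, Thm. 7.5]. Hence $S\subset\partial h$. By maximality $S=\partial h$, and $T=\partial h^*$. ∎

THEOREM 1. *Let $T$ be a maximal monotone operator on $R^n$ which is not a subdifferential, and let $z^0$ be any point. Then there exist $0<c_0\le c$ such that, with parameters $c_0,c,c,\dots$, convergence from $z^0$ is at best linear for all $w$ in a subset of $R(T)$ of positive measure.*

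*Proof.* Translate so that $z^0=0$. Assume that for every pair $c_0\le c$ the set of such $w$ is null. We shall show that $A$ is symmetric almost everywhere, so that $T$ is a subdifferential by Proposition 3(c).

Letting $c_0=c$ run through the positive integers, we see from Proposition 1(c) that $A(w)S(w)=0$ almost everywhere. Next fix $c_0$, let $c$ run through the larger integers, and apply Proposition 1(c) with $z^1=P_{c_0}(c_0w)$ as starting point. This gives $A(w)(z^1-S(w))=0$ almost everywhere. Hence $A(w)z^1=0$, and (2.2) shows that for each $c_0>0$,
$$[A(w)-A(w)^*]\,P_{c_0}(c_0w)=0\quad\text{for almost every }w\in U. \tag{3.4}$$

Fix any $\lambda>0$ and define
$$p(x)=P_\lambda(\lambda x),\qquad g(x)=p(x)/\lambda,\qquad q(x)=x-g(x).$$
The mappings $g$ and $q$ are monotone and nonexpansive, and $q(x)\in T(p(x))$. Our goal is the identity
$$\operatorname{curl}S=\operatorname{curl}p\quad\text{on }U. \tag{3.5}$$
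Since $p$ is Lipschitz with constant $\lambda$, this identity and Proposition 3(b) give $\|A-A^*\|\le2\lambda$ almost everywhere. As $\lambda$ is arbitrary, that will finish the proof.

For $0<\tau\le1$ put
$$\Phi_\tau(x)=q(x)+\tau g(x)=\tau x+(1-\tau)q(x).$$
Because $q(x)\in\operatorname{cl}U$, the mapping $\Phi_\tau$ takes $U$ into $U$. Moreover
$$\tau\|x-x'\|\le\|\Phi_\tau(x)-\Phi_\tau(x')\|\le\|x-x'\|, \tag{3.6}$$
so inverse images of null sets are null. If $w=\Phi_\tau(x)$ and $c_0=\lambda/\tau$, then $c_0w=p(x)+c_0q(x)$, which says that $P_{c_0}(c_0w)=p(x)$. Therefore (3.4) gives, for each $\tau$,
$$[A-A^*](\Phi_\tau(x))\,g(x)=0\quad\text{for almost every }x\in U. \tag{3.7}$$

Consider the vector fields
$$F_\tau(x)=\nabla\Phi_\tau(x)^*S(\Phi_\tau(x)),$$
defined almost everywhere on $U$, with $F_1=S$. We show first that they all have the same curl. Fix $s\in(0,1)$ and a closed ball $X\subset U$. The points $\Phi_\tau(x)$ with $x\in X$ and $s\le\tau\le1$ form a compact set $X'\subset U$. For small $\varepsilon$, define $F_\tau^\varepsilon$ on $X$ by putting $S_\varepsilon$ in place of $S$, and introduce the Lipschitz function
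$$\psi_\varepsilon(x)=\int_s^1\langle S_\varepsilon(\Phi_\tau(x)),g(x)\rangle\,d\tau.$$
At each point where $g$ is differentiable,
$$\partial_\tau F^\varepsilon_\tau=\nabla g^*S_\varepsilon(\Phi_\tau)+\nabla\Phi_\tau^*\,\nabla S_\varepsilon(\Phi_\tau)\,g,$$
$$\nabla\psi_\varepsilon=\int_s^1\big[\nabla g^*S_\varepsilon(\Phi_\tau)+\nabla\Phi_\tau^*\,\nabla S_\varepsilon(\Phi_\tau)^*g\big]\,d\tau.$$
We obtain the classical homotopy formula
$$F_1^\varepsilon-F_s^\varepsilon-\nabla\psi_\varepsilon=\int_s^1\nabla\Phi_\tau^*\,(\operatorname{curl}S_\varepsilon)(\Phi_\tau)\,g\,d\tau. \tag{3.8}$$
By (3.6), composition with $\Phi_\tau$ maps $L^1(X')$ into $L^1(X)$ with norm at most $s^{-n}$. Proposition 3(b) and (3.7) therefore show that the right side of (3.8) tends to $0$ in $L^1(X)$. Likewise $F^\varepsilon_1-F^\varepsilon_s\to S-F_s$ in $L^1(X)$. Thus $S-F_s$ is locally a limit of gradients, and
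$$\operatorname{curl}F_s=\operatorname{curl}S\quad\text{on }U,\qquad0<s<1. \tag{3.9}$$

It remains to let $s\downarrow0$. Some care is needed, since $q(x)$ may lie on the boundary of $U$, near which $S$ can be unbounded. Choose $r>0$ with $X+rB\subset U$, and let $m$ bound $S$ on this set. Let $x\in X$ and $z\in S(\Phi_s(x))$. Comparison with $p(x)\in S(q(x))$ gives
$$\langle z,g(x)\rangle\ge\langle p(x),g(x)\rangle\ge0.$$
Comparison with $z'\in S(x+h)$, where $\|h\|\le r$, then gives
$$\langle z,h\rangle\le\langle z,h+(1-s)g(x)\rangle\le\langle z',h+(1-s)g(x)\rangle\le m\,(r+\|g(x)\|).$$
Hence $S(\Phi_s(x))$ is bounded uniformly for $x\in X$ and $0<s<1$.

Let $x$ be a point where $g$ is differentiable, and let $\hat z$ be a cluster point of elements of $S(\Phi_s(x))$ as $s\downarrow0$. The graph of $S$ is closed, so $\hat z\in S(q(x))$. Thus for all $h$ and $t>0$,
$$\langle p(x+th)-\hat z,\ q(x+th)-q(x)\rangle\ge0.$$
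Dividing by $t$ and letting $t\downarrow0$, we find $\langle p(x)-\hat z,\nabla q(x)h\rangle\ge0$ for all $h$. In other words, $\nabla q(x)^*\hat z=\nabla q(x)^*p(x)$. Since $\nabla\Phi_s=\nabla q+s\nabla g$, it follows that along $s=1/j$,
$$F_s\to\nabla q^*p=p-\nabla\big(\|p\|^2/2\lambda\big)$$
almost everywhere and boundedly on $X$. Passing to the limit in (3.9) proves (3.5). ∎

*Remark* 1. Termination from one starting point does not force $A$ to vanish. Let $T$ be the normal cone operator of the unit ball in $R^n$, $n\ge2$, and let $z^0=0$. For $w\ne0$ the iterates move along the ray through $w$. They reach $S(w)=w/\|w\|$ in finitely many steps if $\{c_k\}$ is bounded away from zero, although $A(w)\ne0$. This is why Theorem 1 requires the homotopy, while the next theorem does not. We do not know whether $c_0=c$ can always be arranged in Theorem 1.

THEOREM 2. *Let $T$ be maximal monotone on $R^n$, and fix a sequence $\{c_k\}$ bounded away from $0$ and $\infty$.*

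(a) *Convergence is superlinear from every starting point, for almost every $w\in R(T)$, if and only if $T=\partial f$ with $f$ closed, proper and convex, and the derivative of $\partial f^*$ vanishes almost everywhere on $R(T)$.*

(b) *The algorithm terminates from every starting point, for almost every $w\in R(T)$, if and only if $T=\partial f$ with $f$ closed, proper and convex, and $f^*$ is affine near almost every point of $R(T)$.*

*Proof.* By Proposition 1(a) and (b), the convergence property in (a) is equivalent to $A=0$ almost everywhere. Proposition 3(c) then supplies $f$, and $S=\partial f^*$.

If the termination property in (b) holds, then $T=\partial f$ by (a). By Proposition 2, almost every $w$ is interior to $T(\bar z)$, where $\bar z=S(w)$. On that set $f^*=\langle\bar z,\cdot\rangle-f(\bar z)$. Conversely, if $f^*$ is affine near $w$ with gradient $\bar z$, then $w\in\operatorname{int}T(\bar z)$ and [14, Thm. 3] applies. ∎

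COROLLARY. *Suppose in addition that the graph of $T$ is semialgebraic and $R(T)=R^n$. Then each of the properties in Theorem 2 holds if and only if $T=\partial f$ with $f$ polyhedral convex.*

*Proof.* Sufficiency is [14, Prop. 8]. For necessity, the semialgebraic mapping $S=\partial f^*$ is single-valued and continuously differentiable on a dense open set with finitely many components. By Theorem 2(a) it is constant on each component. The finite convex function $f^*$ thus agrees on a dense set, and hence everywhere, with the maximum of finitely many affine minorants. So $f^*$ is polyhedral, and therefore so is $f$. ∎

**4. Frequency of linear convergence.** We now estimate the size of the set of right sides where superlinear convergence fails. Suppose $D(T)$ is bounded, so that $R(T)=R^n$. Let $w$ be Gaussian with mean $\bar w$ and covariance $\sigma^2I$, $\sigma>0$, and let $z=S(w)$ be the almost surely unique solution. For orthonormal $e,e'$ spanning $E$, the number
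$$\gamma=\mathbb E\big[\langle z,e\rangle\langle w-\bar w,e'\rangle-\langle z,e'\rangle\langle w-\bar w,e\rangle\big]$$
measures the asymmetry of the covariance between the solution and the right side.

THEOREM 3. *Let $T$ be maximal monotone on $R^n$ with bounded domain, and let $\Lambda$ be the area of the projection of $\operatorname{cl}\operatorname{conv}D(T)$ on $E$. Fix $\{c_k\}$ bounded away from $0$ and $\infty$. Let $N$ be the set of right sides for which convergence is at best linear from a nonempty open set of starting points. Then*
$$\gamma^2\le\frac2\pi\,\sigma^2\Lambda\,\operatorname{Prob}(w\in N). \tag{4.1}$$
*The constant $2/\pi$ cannot be decreased.*

*Proof.* By Proposition 1, $N$ differs from $\{w\in U_0\mid A(w)\ne0\}$ by a null set. Define $\kappa$ by (3.2) with $A$ in place of $\nabla S_\varepsilon$. By Proposition 3(a), the integral of $\kappa_\varepsilon^2$ over any plane parallel to $E$ is at most $\Lambda$. The conditional density of $w$ on such a plane is at most $1/(2\pi\sigma^2)$. Hence
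$$\mathbb E\,\kappa_\varepsilon^2\le\Lambda/(2\pi\sigma^2).$$
In view of (3.1), the same bound holds for $\kappa$, and $\mathbb E\,\kappa_\varepsilon\to\mathbb E\,\kappa$.

Gaussian integration by parts shows that the expression defining $\gamma$, with $S_\varepsilon$ in place of $S$, equals $2\sigma^2\,\mathbb E\,\kappa_\varepsilon$. In the limit, $\gamma=2\sigma^2\,\mathbb E\,\kappa$. Since $\kappa=0$ almost everywhere outside $N$, the Cauchy–Schwarz inequality gives
$$\gamma^2\le4\sigma^4\operatorname{Prob}(w\in N)\,\mathbb E\,\kappa^2,$$
and (4.1) follows.

For sharpness, take $n=2$ and $\bar w=0$. For $t>0$, let $T(x,y)$ be the sum of $t(y,-x)$ and the normal cone to $[-1,1]^2$ at $(x,y)$, so that $\Lambda=4$. On the square $|u|,|v|<t$ we have $S(u,v)=(-v,u)/t$ and $|\kappa|=1/t$. If $u>t$ and $v\ne-t$, then $S(u,v)=(1,\operatorname{sign}(v+t))$. The other cases outside the square are symmetric, so $A=0$ almost everywhere there.

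Let $\rho$ be the probability of the square. Then $\operatorname{Prob}(w\in N)=\rho$ and $|\gamma|=2\sigma^2\rho/t$. Consequently
$$\frac{\gamma^2}{\sigma^2\Lambda\rho}=\frac{\sigma^2\rho}{t^2}\to\frac2\pi\quad\text{as }t\downarrow0.\qquad∎$$

**5. Extension to Hilbert space.** The preceding arguments depend on compactness and on the differentiability of $T^{-1}$. In infinite dimensions we differentiate the resolvent instead, and we require some uniformity in the number of steps.

Two known theorems will be used. First, a Lipschitz mapping of a separable Hilbert space into itself is Gâteaux differentiable outside a Borel set which is null for every nondegenerate Gaussian measure (Phelps [10]). Second, a mapping of $H$ into itself has the form $(I+\partial f)^{-1}$, with $f$ lower semicontinuous, proper and convex, if and only if it is nonexpansive and is the gradient of a convex function (Moreau [9]).

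THEOREM 4. *Let $T$ be maximal monotone on a real Hilbert space, and let $c_k\equiv c>0$. Suppose that for each $w\in R(T)$ and each line segment in $H$, the algorithm terminates in a bounded number of steps from the points of that segment. Then $T$ is a subdifferential. In particular, every maximal monotone staircase operator is a subdifferential.*

*Proof.* Write $P=P_c$. It suffices to show that the line integral of $P$ around each triangle is zero. For then $P$ is a monotone, nonexpansive gradient, and Moreau's theorem applies. Any triangle lies in a separable closed subspace invariant under $P$, and the hypothesis passes to the restriction of $P$ to that subspace. We may therefore assume $H$ separable.

Let $P$ have a Gâteaux derivative $M$ at $x$. Put $\bar z=P(x)$ and $w=(x-\bar z)/c$, so that $w\in T(\bar z)$. Given $d\in H$, let $z^k(t)$ be the iterates for this right side starting from $\bar z+td$. Since $P$ is Lipschitz, induction gives
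$$z^k(t)=\bar z+tM^kd+o(t)\quad\text{as }t\downarrow0.$$
By hypothesis there is $k\ge1$ with $z^{k+1}(t)=z^k(t)$ for all $t\in[0,1]$. Hence $M^k(Md-d)=0$.

The operator $M$ is bounded and monotone, so (2.2) holds for it. In particular, $\ker M^k=\ker M$, and thus $M^2d=Md$. So $M$ is a projection whose range is orthogonal to its kernel. It is therefore self-adjoint.

Let $Z$ be the exceptional set for differentiability, $\mu$ a nondegenerate Gaussian measure, and $E$ a two-dimensional subspace. Every translate of $Z$ is $\mu$-null. By Fubini's theorem, for $\mu$-almost every $x$ the plane $x+E$ meets $Z$ in a set of area zero. On such a plane the Lipschitz field $\Pi_EP$ has a symmetric Jacobian almost everywhere, so its integral around every triangle vanishes. These points $x$ are dense in $H$, and continuity extends the conclusion to every plane parallel to $E$.

Finally, assume (1.3). From [14, Prop. 1(c)] we have $\sum_k\|z^k-z^{k+1}\|^2\le d_0^2$. Hence $\|z^k-z^{k+1}\|<c\delta$ for some $k\le(d_0/c\delta)^2$. Since $w+(z^k-z^{k+1})/c\in T(z^{k+1})$, condition (1.3) makes $z^{k+1}$ a solution. The number of steps is thus bounded on bounded sets. ∎

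*Remark* 2. In $R^n$ the bound on the number of steps is superfluous, by Theorem 2. We do not know whether it can be dropped in infinite dimensions.

**6. Application to saddle points.** Let $L$ be a closed proper convex–concave function on a product $H_1\times H_2$ of Hilbert spaces. Let $T_L(x,y)$ consist of the pairs $(u,v)$ for which $(x,y)$ is a saddle point of
$$(x',y')\mapsto L(x',y')-\langle x',u\rangle+\langle y',v\rangle.$$
The operator $T_L$ is maximal monotone, and $L$ is finite on $D(T_L)$ [12]. We call $L$ *uncoupled* if there are lower semicontinuous proper convex functions $\varphi$ and $\psi$ with
$$T_L(x,y)=\partial\varphi(x)\times\partial\psi(y),\qquad L(x,y)=\varphi(x)-\psi(y)\ \text{ on }D(T_L). \tag{6.1}$$
The minimax problem then consists of two unrelated minimization problems.

THEOREM 5. *The operator $T_L$ is a subdifferential if and only if $L$ is uncoupled. Hence, in finite dimensions, the conclusion of Theorem 1 holds for $T_L$ unless $L$ is uncoupled. In any dimension, $T_L$ satisfies the hypothesis of Theorem 4 only if $L$ is uncoupled.*

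*Proof.* Under (6.1), $T_L$ is the subdifferential of $\varphi(x)+\psi(y)$. For the converse, write $(I+T_L)^{-1}=(\xi,\eta)$. The point $(\xi(a,b),\eta(a,b))$ is a saddle point of
$$L(x,y)+\tfrac12\|x\|^2-\tfrac12\|y\|^2-\langle x,a\rangle+\langle y,b\rangle.$$
Denote the saddle value by $-K(a,b)$. Using $\xi(a,b)$ as a trial point for the data $(a',b)$, and $\eta(a,b)$ for the data $(a,b')$, we get
$$K(a',b)\ge K(a,b)+\langle\xi(a,b),a'-a\rangle,\qquad K(a,b')\le K(a,b)-\langle\eta(a,b),b'-b\rangle.$$
Because $\xi$ and $\eta$ are continuous, $K$ is differentiable with gradient $(\xi,-\eta)$.

If $T_L$ is a subdifferential, then $(\xi,\eta)$ is a gradient too, by Moreau's theorem. So are $(\xi,0)$ and $(0,\eta)$. It follows that $\xi$ depends only on $a$, and $\eta$ only on $b$. Each is a monotone, nonexpansive gradient. Moreau's theorem now yields the first equation in (6.1).

For $y\in D(\partial\psi)$, the lower semicontinuous hull of $L(\cdot,y)$ agrees with $L(\cdot,y)$ on $D(\partial\varphi)$, and its subdifferential contains $\partial\varphi$. It therefore differs from $\varphi$ by a constant [13]. The same reasoning applies in the other variable. Thus $L(x,y)-\varphi(x)+\psi(y)$ is constant on $D(T_L)$, and the constant can be absorbed in $\varphi$. ∎

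*Remark* 3. For a convex program with finite convex data on $R^n$, the Lagrangian is $f_0(x)+\sum_{i=1}^m y_if_i(x)$ for $y\ge0$, and $-\infty$ otherwise. It is uncoupled only if $f_1,\dots,f_m$ are constant. In every other case, linear programs included, Theorem 1 applies to the proximal method of multipliers [15], which is (1.1) for $T_L$. The right sides are the linear perturbations of the objective and the constant perturbations of the constraints. By contrast, the ordinary method of multipliers terminates on solvable linear programs [14, Remark 5].

*Counterexample.* "Almost every right side" cannot be replaced in Theorem 2 by "every right side in a dense open set". Let $\{r_j\}$ enumerate the rationals, and define
$$\varphi(t)=\sum_{j\ge1}2^{-j}\big(|t-r_j|-|r_j|\big),\qquad L(x,y)=xy+\varphi(x)-\varphi(y).$$
Then
$$T_L(x,y)=\big(y+\partial\varphi(x)\big)\times\big(-x+\partial\varphi(y)\big),$$
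which is a rectangle with nonempty interior whenever $x$ and $y$ are rational. At irrational points $\partial\varphi$ is single-valued and continuous. The interiors of these rectangles therefore form an open set dense in $R(T_L)$. For every right side in this set, the algorithm terminates from every starting point whenever $\{c_k\}$ is bounded away from zero, by [14, Thm. 3]. Yet $L$ is not uncoupled, so $T_L$ is not a subdifferential.
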